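\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Li}{\mathbb L^\infty}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\AV}{\mathrm{AVaR}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\EV}{\mathrm{EVaR}}
\newcommand{\diff}{\,\mathrm d}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Sharp bounds for the minimization of risk measures\\ $k$ levels at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

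\begin{abstract}
By Kusuoka's representation, every law invariant convex risk measure is built from the average value at risk (AVaR). We ask how far its \emph{minimum} over a set of portfolios is determined by the minima of AVaR, or of mixtures of $k$ AVaRs. For convex problems with losses in $[0,1]$, these minima locate it in an interval of length $1/U(k)$, where $U$ is the renewal function of the uniform distribution. The first two lengths are $1/e$ and $1/(e^2-e)$. No procedure does better, even for the entropic risk measure. Without convexity, the sharp error of our approximation is $(k/(k+1))^k$. We also characterize the risk measures for which nothing is lost. For $k=1$ and convex problems, they are those of the form $\inf_m\{m+h(\E[(X-m)^+])\}$.
\end{abstract}

\noindent\textbf{Mathematics Subject Classification} 91G70 $\cdot$ 90C15 $\cdot$ 60K05

\section{Introduction}

A risk measure is used both to assess a given financial position and to choose among several. We follow the axiomatic approach of Artzner, Delbaen, Eber and Heath \cite{ADEH}, with positive values standing for losses, and refer to F\"ollmer and Schied \cite{FS} for background.

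\begin{definition}
A law invariant convex risk measure, or simply a risk measure, is a convex nondecreasing map $\rho:\Li\to\R$ such that $\rho(X)$ depends only on the law of $X$, $\rho(0)=0$, and $\rho(X+m)=\rho(X)+m$ for $m\in\R$.
\end{definition}

Given risk factors $S$, a set of portfolios $A$ and a loss function $f$, one wants to compute $\inf_{r\in A}\rho(f(r,S))$. This is best understood for the average value at risk $\AV_u$, where the formula of Rockafellar and Uryasev \cite{RU} reduces the task to minimizing an expectation. Chu and Tangpi \cite{CT}, and more recently Ding, Sabanis and Zhang \cite{DSZ}, treat this minimization by stochastic gradient Langevin dynamics.

To reach general risk measures, Chu and Tangpi minimize $\AV_u$ separately at each level $u$ and insert the optimal values into Kusuoka's representation. The idea is attractive, because one family of computations then serves every $\rho$. However, it lets each level choose its own portfolio. The exchange of infimum and integral used to justify it in \cite[Section 4.1]{CT} can therefore fail, and in general one obtains only a lower bound. (The difficulty does not arise for a single level or for a fixed position.) This leads to the question of the present paper:
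\begin{quote}
\emph{How much do the solutions of all AVaR problems reveal about the minimum of another risk measure? How much more is revealed if $k$ levels at a time must share a portfolio?}
\end{quote}

We are not aware of earlier work on this question. The closest results concern lattice operations for stochastic orders. Mao, Wang and Wu \cite{MWW} study when a risk measure commutes with the \emph{supremum} of a set of laws, and thereby characterize the value at risk and AVaR. Chambers, Miller, Wang and Wu \cite{CMWW} consider suprema and infima for first order dominance. Our case $k=1$ concerns the infimum for the increasing convex order. Approximations of a spectral risk measure by finitely many AVaRs are used, for instance, by Wang and Xu \cite{WX}. Our approximation is instead modelled on the wait-and-see bound of Madansky \cite{Mad} and the group subproblem bounds of Sand\i k\c c\i, Kong and Schaefer \cite{SKS}, with risk levels in the role of scenarios.

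Our main result is the exact worst case error for every $k$. It needs no regularity of $\rho$ and does not depend on the dimension. The proof splits the Kusuoka measure into measures with $k$ atoms, whose positions follow the delay equation $x'(t)=x(t)-x(t-1)$. The same equation, run backwards, produces the extremal markets. For $k=1$ this construction reduces to the randomized price and the worst case distribution behind the minimax regret $1/e$ of Bergemann and Schlag \cite{BS}.

Section \ref{sec:main} describes the approximation and states the results. The sharp constants are derived in Section \ref{sec:sharp}, and the cases of exactness and faster convergence in Section \ref{sec:exact}. The appendix lists the constants.

\medskip
\noindent\textbf{Notations:} We work on a standard atomless probability space, on which $\xi$ is a fixed uniform random variable on $(0,1)$. We write $F_X^{-1}$ for the quantile function of $X$. The set of probability measures on $[0,1]$ is $\cM$, the subset of those supported on at most $k$ points is $\cM_k$, and the set of probability measures on $\cM_k$ is $\Pi_k$. All three are compact for weak convergence. The barycenter of $\pi\in\Pi_k$ is $\bar\pi:=\int\nu\,\pi(\mathrm d\nu)\in\cM$.

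\section{Approximation technique and main results}\label{sec:main}

For $X\in\Li$, $u\in[0,1)$ and $\gamma\in\cM$, put
\[
\AV_u(X):=\frac1{1-u}\int_u^1F_X^{-1}(v)\diff v,\qquad R_\gamma(X):=\int_{[0,1]}\AV_u(X)\,\gamma(\mathrm du),
\]
with $\AV_1(X):=\operatorname{ess\,sup}X$. The map $u\mapsto\AV_u(X)$ is continuous and nondecreasing on $[0,1]$. The risk measures $R_\gamma$ are called spectral. We start from the representation of Kusuoka \cite{Kus}, in the form given by \cite{FR,JST}.

\begin{theorem}
Every risk measure satisfies $\rho(X)=\sup_{\gamma\in\cM}\big(R_\gamma(X)-\beta(\gamma)\big)$, where
\[
\beta(\gamma):=\sup_{X\in\Li}\big(R_\gamma(X)-\rho(X)\big)\in[0,\infty].
\]
\end{theorem}

A \emph{problem} is a nonempty bounded set $\cX\subset\Li$. It is \emph{convex} if for all $X,Y\in\cX$ and $\lambda\in[0,1]$ some $Z\in\cX$ satisfies $Z\le\lambda X+(1-\lambda)Y$. This covers $\cX=\{f(r,S):r\in A\}$ when $A$ is convex and $f$ is bounded and convex in $r$. Let $\osc(\cX)$ be the length of the smallest closed interval containing the values of all $X\in\cX$, and set
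\[
\bar\rho(\cX):=\inf_{X\in\cX}\rho(X),\qquad V(\gamma):=\inf_{X\in\cX}R_\gamma(X).
\]
For $\nu=\sum_{i=1}^kw_i\delta_{u_i}$ with all $u_i<1$, the formula of \cite{RU} gives
\[
V(\nu)=\inf_{X\in\cX,\ m\in\R^k}\ \sum_{i=1}^kw_i\Big(m_i+\frac{\E[(X-m_i)^+]}{1-u_i}\Big),
\]
an ordinary stochastic optimization problem with $k$ auxiliary variables. We approximate $\bar\rho(\cX)$ by
\begin{equation}\label{eq:rhok}
\rho_k(\cX):=\sup_{\pi\in\Pi_k}\Big(\int V(\nu)\,\pi(\mathrm d\nu)-\beta(\bar\pi)\Big).
\end{equation}
In particular,
\[
\rho_1(\cX)=\sup_{\gamma\in\cM}\Big(\int\inf_{X\in\cX}\AV_u(X)\,\gamma(\mathrm du)-\beta(\gamma)\Big).
\]
Apart from simulation errors and truncations, this is what the estimator of \cite[Section 2.2]{CT} computes. A uniform error $\varepsilon$ in $V$ changes \eqref{eq:rhok} by at most $\varepsilon$, so we take $V$ as known on $\cM_k$ and study the remaining bias.

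This bias is already present with two assets. Let $\rho=\frac12(\AV_0+\AV_{3/4})$ and $\cX=\conv\{1_{\{\xi>3/4\}},\frac58\}$. Every portfolio has risk $\frac58$. On the other hand, $V(\delta_u)=\AV_u(Y)$ for $Y=\frac58 1_{\{\xi>3/5\}}$ and all $u$, so that $\rho_1(\cX)=\rho(Y)=\frac7{16}$.

\subsection{Sharp error bounds}

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $(0,1)$, and let $U(t):=\sum_{n\ge0}\P(\xi_1+\dots+\xi_n\le t)$. For $t\ge0$, this is the expected number of terms needed for the sum to exceed $t$. Put
\[
c_k:=\frac1{U(k)},\qquad\text{so that}\qquad c_1=\frac1e,\quad c_2=\frac1{e^2-e},\quad c_k=\frac1{2k+2/3+o(1)}.
\]

\begin{theorem}\label{thm:upper}
For every risk measure $\rho$, every convex problem $\cX$ and every $k\ge1$,
\[
0\le\bar\rho(\cX)-\rho_k(\cX)\le c_k\osc(\cX).
\]
If $\rho$ is spectral, the same holds for every problem.
\end{theorem}

The constant cannot be improved by any use of the $k$-level problems. This is already so for the entropic risk measure and for the entropic value at risk of Ahmadi-Javid \cite{AJ},
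\[
\Ent_\theta(X):=\frac1\theta\log\E[e^{\theta X}],\qquad \EV_u(X):=\sup\Big\{\E_Q[X]:H(Q|\P)\le\log\frac1{1-u}\Big\},
\]
where $H$ denotes relative entropy.

\begin{theorem}\label{thm:lower}
Fix $k\ge1$ and $\varepsilon>0$. Let $\rho=\Ent_\theta$ with $\theta$ large enough, or $\rho=\EV_u$ with $u<1$ close enough to $1$. There are problems $\cX_0\subset\cX_1$, each the convex hull of finitely many $[0,1]$-valued losses, such that:
\begin{itemize}
\item[(i)] for every $\nu\in\cM_k$, the minimizers of $R_\nu$ over $\cX_0$ and over $\cX_1$ are the same;
\item[(ii)] $\bar\rho(\cX_0)-\bar\rho(\cX_1)\ge c_k-\varepsilon$.
\end{itemize}
The same is true for a suitable spectral risk measure.
\end{theorem}

Since $\rho_k(\cX_0)=\rho_k(\cX_1)\le\bar\rho(\cX_1)$, Theorem \ref{thm:upper} is sharp. Moreover, any estimate of $\bar\rho$ computed from the values and minimizers of the $k$-level problems is the same for $\cX_0$ and $\cX_1$. Its worst case error, over risk measures and convex $[0,1]$-valued problems, is thus at least $c_k/2$. The estimate $\rho_k+c_k/2$ attains this bound.

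\begin{remark}
These results give an approximate mutual fund theorem. Let $\cX$ be a bounded convex set, suppose that $X_\nu$ minimizes $R_\nu$ over $\cX$ for each $\nu\in\cM_k$, and put $\mathcal Y:=\conv\{X_\nu:\nu\in\cM_k\}$. Then $\rho_k(\mathcal Y)=\rho_k(\cX)$, and hence
\[
\bar\rho(\mathcal Y)\le\bar\rho(\cX)+c_k\osc(\cX)\qquad\text{for every risk measure }\rho.
\]
For $k=1$, an investor who may only combine AVaR-optimal funds gives up at most $1/e$ of the range of the losses. By Theorem \ref{thm:lower}, the constant is optimal for every $k$.
\end{remark}

Non-convex losses $f$ are allowed in \cite{CT}. For these the sharp constant is different, and it does not tend to zero.

\begin{theorem}\label{thm:nonconvex}
Let $\Delta_k:=(k/(k+1))^k$. For every risk measure $\rho$ and every problem $\cX$,
\[
0\le\bar\rho(\cX)-\rho_k(\cX)\le\Delta_k\osc(\cX).
\]
For each $k$ the constant is optimal, even among entropic risk measures and finite sets $\cX$.
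\end{theorem}

Thus the worst case bias of level by level minimization is exactly $1/2$ of the range in general, and exactly $1/e$ of the range for convex problems.

\subsection{Exactness and faster rates}

We next determine the risk measures for which there is never a bias.

\begin{theorem}\label{thm:exact}
Let $\rho$ be a risk measure and $k\ge1$.
\begin{itemize}
\item[(i)] We have $\rho_k=\bar\rho$ on all convex problems if and only if
\begin{equation}\label{eq:crit}
\text{for every }\gamma\in\cM\text{ there is }\nu\in\cM_k\text{ with }R_\nu\ge R_\gamma\text{ and }\beta(\nu)=\beta(\gamma).
\end{equation}
\item[(ii)] We have $\rho_1=\bar\rho$ on all convex problems if and only if
\begin{equation}\label{eq:h}
\rho(X)=\inf_{m\in\R}\Big\{m+h\big(\E[(X-m)^+]\big)\Big\}
\end{equation}
for a convex nondecreasing $h:[0,\infty)\to[0,\infty]$. Otherwise $\rho_1<\bar\rho$ on the convex hull of some two losses. The only positively homogeneous risk measures of the form \eqref{eq:h} are $\AV_u$, $u\in[0,1]$.
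\item[(iii)] We have $\rho_k=\bar\rho$ on all problems if and only if $\rho=R_\nu$ for some $\nu\in\cM_k$.
\end{itemize}
\end{theorem}

The proof shows that the risk measures \eqref{eq:h} are adjusted expected shortfalls in the sense of Burzoni, Munari and Wang \cite{BMW}, with an adjustment that is convex in $1/(1-u)$.

Finally, low dimension or regularity improves the bound. Following Bartl and Tangpi \cite{BT}, for $q>1$ we call $\rho$ \emph{$q$-regular} if $K:=1+\sup_n\rho(X^*\wedge n)$ is finite, where $\P(X^*\ge t)=t^{-q}$ for $t\ge1$. This is the assumption made on $\rho$ in \cite{CT}.

\begin{proposition}\label{prop:fast}
Let $\rho$ be a risk measure.
\begin{itemize}
\item[(i)] If $\cX=\{f(r,S):r\in A\}$ with $A\subset\R^{d-1}$ convex and $f$ bounded and convex in $r$, then $\rho_d(\cX)=\bar\rho(\cX)$.
\item[(ii)] If $\rho$ is $q$-regular and $\cX$ is a convex $[0,1]$-valued problem, then $\bar\rho(\cX)-\rho_k(\cX)\le289Kq^2/k^2$.
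\item[(iii)] In general, $\rho_d$ cannot be replaced by $\rho_{d-1}$ in (i), and the order $k^{-2}$ in (ii) cannot be improved.
\end{itemize}
\end{proposition}

\section{Derivation of the sharp constants}\label{sec:sharp}

This section proves Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:nonconvex}, after collecting the facts that the proofs share.

\subsection{Preliminaries}

By its definition, $\beta$ is convex and lower semicontinuous, and
\begin{equation}\label{eq:mono}
R_\gamma\le R_{\gamma'}\quad\Longrightarrow\quad\beta(\gamma)\le\beta(\gamma').
\end{equation}
In particular $\beta(\delta_0)=\inf\beta=-\rho(0)=0$. The function $V$ is bounded and upper semicontinuous, so the supremum in \eqref{eq:rhok} is attained. If the losses take values in $[a,b]$ with $a<b$, replace $X$ by $(X-a)/(b-a)$ and $\rho$ by $\rho((b-a)\,\cdot)/(b-a)$. This divides $\bar\rho-\rho_k$ by $b-a$. Hence, throughout this section, \emph{losses take values in $[0,1]$}.

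Let $\cC$ be the cone of bounded nondecreasing functions of $\xi$. Every $X\in\Li$ has the law of $F_X^{-1}(\xi)\in\cC$. Quantile functions add on $\cC$, so each $R_\gamma$ is affine on $\cC$.

We use the minimax theorem of Fan \cite{Fan} in the following form. Let $C$ be compact and convex, let $B$ be any nonempty set, and let $F:C\times B\to\R$ be concave and upper semicontinuous in its first variable. Suppose that for all $b_1,b_2\in B$ and $\lambda\in[0,1]$ some $b\in B$ satisfies $F(\cdot,b)\le\lambda F(\cdot,b_1)+(1-\lambda)F(\cdot,b_2)$. Then $\max_C\inf_BF=\inf_B\max_CF$.

\begin{lemma}\label{lem:basic}
(a) We have $\rho_k(\cX)\le\max_{\cM}(V-\beta)\le\bar\rho(\cX)$. The second inequality is an equality if $\cX$ is convex or $\rho$ is spectral.

(b) If $Y\in\Li$ and $V(\nu)\le R_\nu(Y)$ for all $\nu\in\cM_k$, then $\rho_k(\cX)\le\rho(Y)$.
\end{lemma}

\begin{proof}
All the inequalities follow from $\int R_\nu(X)\,\pi(\mathrm d\nu)=R_{\bar\pi}(X)$ and $R_\gamma-\beta(\gamma)\le\rho$. If $\cX$ is convex, apply Fan's theorem to $R_\gamma(X)-\beta(\gamma)$ on $\{\beta\le1\}\times\cX$; measures with $\beta>1$ do not contribute to $\rho(X)$. If $\rho=R_\gamma$, then $\beta(\gamma)=0$ and $V(\gamma)=\bar\rho(\cX)$.
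\end{proof}

The function $U$ vanishes on $(-\infty,0)$, is strictly increasing on $[0,\infty)$, and satisfies the renewal equation $U(t)=1+\int_{t-1}^tU(s)\diff s$ for $t\ge0$. Put $x(t):=c_kU(t)$. Then $x$ is a Lipschitz increasing bijection from $[0,k]$ onto $[c_k,1]$, and
\begin{equation}\label{eq:delay}
x'(t)=x(t)-x(t-1)\quad\text{for a.e. }t\in[0,k].
\end{equation}
For $\tau\in(0,1)$, let $x_i=x_i(\tau):=x(\tau+i-1)$, so that $0=x_0<x_1<\dots<x_k<1$. By \eqref{eq:delay}, every bounded Borel function $\psi$ satisfies
\begin{equation}\label{eq:average}
\int_0^1\sum_{i=1}^k(x_i-x_{i-1})\psi(x_i)\diff\tau=\int_0^k\psi(x(t))x'(t)\diff t=\int_{c_k}^1\psi(v)\diff v.
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}

By Lemma \ref{lem:basic}, there is $\gamma\in\cM$ with $\bar\rho(\cX)=V(\gamma)-\beta(\gamma)$. Let $\Gamma$ be the quantile function of $\gamma$, and define
\[
\nu_\tau:=\frac1{x_k}\sum_{i=1}^k(x_i-x_{i-1})\delta_{\Gamma(x_i)}\in\cM_k.
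\]
Let $\pi$ be the measure on $\cM_k$ given by
\[
\int\Psi\diff\pi:=\int_0^1x_k(\tau)\Psi(\nu_\tau)\diff\tau+\int_0^{c_k}\Psi(\delta_{\Gamma(v)})\diff v.
\]
By \eqref{eq:average}, $\pi$ has mass one and $\bar\pi=\int_0^1\delta_{\Gamma(v)}\diff v=\gamma$.

For $X\in\cX$, the function $\psi(v):=1-\AV_{\Gamma(v)}(X)$ is nonnegative and nonincreasing. Therefore
\[
x_k\big(1-R_{\nu_\tau}(X)\big)=\sum_{i=1}^k(x_i-x_{i-1})\psi(x_i)\le\int_0^1\psi(v)\diff v=1-R_\gamma(X).
\]
Taking suprema over $X$ gives $x_k(1-V(\nu_\tau))\le1-V(\gamma)$. Since $V\ge0$, it follows that $\int(1-V)\diff\pi\le1-V(\gamma)+c_k$. Hence
\[
\rho_k(\cX)\ge\int V\diff\pi-\beta(\gamma)\ge V(\gamma)-c_k-\beta(\gamma)=\bar\rho(\cX)-c_k,
\]
as claimed.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

We first construct a distribution that is hard to round to $k$ points, and then turn it into a market. For a finite set $T\subset[0,1]$ and $z\in[0,1]$, write $\lceil z\rceil_T:=\min\{t\in T\cup\{1\}:t\ge z\}$.

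\begin{lemma}\label{lem:round}
There is a non-constant random variable $\zeta$ with values in $[0,1-c_k]$ such that $\E[\lceil\zeta\rceil_T]\ge\E[\zeta]+c_k$ whenever $|T|\le k$.
\end{lemma}

\begin{proof}
Put $y(t):=x(k-t)$ for $t\ge0$. This function is nonincreasing and vanishes for $t>k$. By \eqref{eq:delay}, $y'(t)=y(t+1)-y(t)$ a.e.\ on $[0,k]$. Define $\psi:=1$ on $[0,c_k]$ and $\psi(x(t)):=y(t)$ for $t\in[0,k]$, and let $\zeta:=1-\psi(\xi)$.

Adding points to $T$, or lowering to $1-c_k$ those that exceed it, does not increase $\lceil\zeta\rceil_T$. We may thus take $T=\{1-y(t_1),\dots,1-y(t_k)\}$ with $0\le t_1\le\dots\le t_k\le k$. With $t_0:=-1$, we then have
\[
1-\E[\lceil\zeta\rceil_T]=\Sigma(t_1,\dots,t_k):=\sum_{i=1}^k\big(x(t_i)-x(t_{i-1})\big)y(t_i).
\]

Let $\mathrm dx$ be the Stieltjes measure of $x$ on $[0,k]$, including its atom of mass $c_k$ at $0$. For $t\in[0,k]$, set
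\begin{align*}
D(t)&:=\int_{(t-1,t]}\big(y(t)-y(w+1)\big)\diff x(w)\\
&\phantom{:}=c_k\big(y(t)-y(1)\big)^++\int_{(t-1)^+}^t\big(y(t)-y(w+1)\big)x'(w)\diff w.
\end{align*}
The second expression shows that $D$ is absolutely continuous. For a.e.\ $t$, whether smaller or larger than $1$, the delay equations for $x$ and $y$ give
\[
D'(t)=y'(t)\big(x(t)-x(t-1)\big)+\big(y(t)-y(t+1)\big)x'(t)=0.
\]
So $D$ is constant.

The integrand $y(t)-y(w+1)$ is nonnegative for $w>t-1$ and nonpositive for $0\le w\le t-1$. Its integral over any interval $(s,t]$ is therefore at most $D$. Summing over the intervals $(t_{i-1},t_i]$ yields
\[
\Sigma(t_1,\dots,t_k)\le kD+\int_{[0,k]}y(w+1)\diff x(w)=:\Sigma^*.
\]
Equality holds when $t_i=\tau+i-1$ for $1\le i\le k$ and $\tau\in(0,1)$, because $y(w+1)=0$ for $w>k-1$. Averaging this equality over $\tau$ and using \eqref{eq:average}, we find $\Sigma^*=\int_{c_k}^1\psi(v)\diff v=1-\E[\zeta]-c_k$.
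\end{proof}

Let $n\ge2$ and $1\le\ell\le n$ be integers, let $G:=\{0,1/n,\dots,\ell/n\}$, and let $\theta\ge n\log n$. Let $Y\in\cC$ be the $G$-valued loss with
\begin{equation}\label{eq:Y}
\P(Y\ge s)=e^{-\theta s},\qquad s\in G.
\end{equation}

\begin{lemma}\label{lem:market}
We have $\P(Y=s)\ge\frac12e^{-\theta s}$ for $s\in G$, and $\Ent_\theta(Y)\le\theta^{-1}\log(n+1)$. For each $u\in[0,1]$ there is $s(u)\in G$ such that, for every nondecreasing $\chi:G\to[0,1]$,
\[
\AV_u(Y)\ge s(u)-\frac1n\qquad\text{and}\qquad\AV_u(\chi(Y))\le\chi(s(u))+\frac1n.
\]
\end{lemma}

\begin{proof}
The first two claims follow from \eqref{eq:Y} and $e^{-\theta/n}\le1/n\le1/2$. With $u_s:=1-e^{-\theta s}$, the same bound gives
\begin{equation}\label{eq:gridlevels}
\chi(s)\le\AV_{u_s}(\chi(Y))=\E[\chi(Y)\mid Y\ge s]\le\chi(s)+1/n.
\end{equation}
Let $s(u)$ be the smallest $s\in G$ with $u_s\ge u$, and use the monotonicity of $\AV_u$ in $u$. If there is no such $s$, take $s(u)=\ell/n$; in that case $\AV_u(\chi(Y))=\chi(\ell/n)$.
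\end{proof}

We can now prove the theorem. Fix $n\ge\max\{4/c_k,5/\varepsilon\}$ and let $\ell:=\lceil n(1-c_k)\rceil\le n-4$. Define $Y':=Y+3/n$ and
\[
\cX_0:=\conv\{\lceil Y\rceil_T:T\subset G,\ |T|\le k\},\qquad\cX_1:=\conv(\cX_0\cup\{Y'\}).
\]
Given $\nu\in\cM_k$, take $T=\{s(u):u\in\operatorname{supp}\nu\}$. Lemma \ref{lem:market} gives $R_\nu(\lceil Y\rceil_T)\le R_\nu(Y)+2/n<R_\nu(Y')$. As $R_\nu$ is affine on $\cX_1\subset\cC$, no minimizer puts weight on $Y'$. This proves (i).

For (ii), let $\zeta_n:=\lceil n\zeta\rceil/n$, which takes values in $G$, and let $\mu:=\E[\zeta_n]>0$. Every $X\in\cX_0$ has the form $\chi(Y)$, where $\chi$ is a convex combination of maps $\lceil\cdot\rceil_T$. Since $\zeta\le\zeta_n\le\zeta+1/n$, Lemma \ref{lem:round} gives $\E[\chi(\zeta_n)]\ge\mu+c_k-1/n$. Let $Q$ be the measure with $\sigma(Y)$-measurable density under which $Y$ has the law of $\zeta_n$. By Lemma \ref{lem:market},
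\begin{equation}\label{eq:Q}
H(Q|\P)\le\theta\mu+\log2,\qquad\text{while}\qquad\E_Q[X]\ge\mu+c_k-\frac1n\quad\text{for all }X\in\cX_0.
\end{equation}

Recall the variational formula $\Ent_\theta(X)=\sup_{Q'}\big(\E_{Q'}[X]-H(Q'|\P)/\theta\big)$. For $X\in\cX_0$ we obtain
\[
\Ent_\theta(X)\ge c_k-\frac1n-\frac{\log2}\theta,\qquad\text{whereas}\qquad\Ent_\theta(Y')\le\frac3n+\frac{\log(n+1)}\theta.
\]
For $\EV_u$, choose $\theta$ so that $\theta\mu+\log2=\log\frac1{1-u}$; then $\theta\to\infty$ as $u\to1$. By \eqref{eq:Q}, $\EV_u\ge\mu+c_k-1/n$ on $\cX_0$. By the variational formula, $\EV_u(Y')\le\Ent_\theta(Y')+\mu+\theta^{-1}\log2$. In both cases,
\[
\bar\rho(\cX_0)-\bar\rho(\cX_1)\ge c_k-\frac4n-\frac{\log(2n+2)}\theta,
\]
which is at least $c_k-\varepsilon$ for large $\theta$.

Finally, let $\gamma$ be the law of $1-e^{-\theta\zeta_n}$. By \eqref{eq:gridlevels}, $R_\gamma\ge\mu+c_k-1/n$ on $\cX_0$ and $R_\gamma(Y')\le\mu+4/n$. This settles the spectral case.\qed

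\subsection{Proof of Theorem \ref{thm:nonconvex}}

The minimax theorem is no longer available on $\cX$. We use a dual description of $\rho_k$ instead.

\begin{lemma}\label{lem:dual}
For every $\varepsilon>0$ there is a continuous nondecreasing $\phi:[0,1]\to[0,\infty)$ such that
\[
V(\nu)\le\int\phi\diff\nu\quad(\nu\in\cM_k),\qquad\int\phi\diff\gamma-\beta(\gamma)\le\rho_k(\cX)+\varepsilon\quad(\gamma\in\cM).
\]
Consequently, if $\AV_u(X)\le\phi(u)+a$ for all $u$, then $\rho(X)\le\rho_k(\cX)+a+\varepsilon$.
\end{lemma}

\begin{proof}
Equip $C([0,1])^*\times\R$ with the weak$^*$ topology. The sets
\[
\Big\{(\bar\pi,t):\pi\in\Pi_k,\ 0\le t\le\int V\diff\pi\Big\}\quad\text{and}\quad\big\{(\gamma,t):\gamma\in\cM,\ t\ge\beta(\gamma)+\rho_k(\cX)+\varepsilon\big\}
\]
are convex and disjoint. The first is compact and the second is closed, so a hyperplane separates them strictly. Both contain points with first coordinate $\delta_0$, so the hyperplane is not vertical and the second set lies above it. Over $\cM$ it is thus the graph of $\gamma\mapsto\int\phi_0\diff\gamma$ for a continuous $\phi_0$. This function satisfies both inequalities, and $\phi_0(u)\ge V(\delta_u)\ge0$.

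Let $\phi(u):=\max_{[0,u]}\phi_0=\phi_0(\sigma(u))$, where $\sigma(u)\le u$ is the smallest maximizer. The map $\sigma$ is nondecreasing, hence Borel. The first inequality persists since $\phi\ge\phi_0$. The second persists since $\beta(\gamma\circ\sigma^{-1})\le\beta(\gamma)$ by \eqref{eq:mono}. The last claim follows from Kusuoka's representation.
\end{proof}

\noindent\emph{Upper bound.} Write $\Delta=\Delta_k$, take $\phi$ from Lemma \ref{lem:dual}, and put $\Phi:=\phi+\Delta$ and $b:=\Phi(0)\ge\Delta$. It suffices to find $X\in\cX$ with $\AV_u(X)\le\Phi(u)+\varepsilon$ for all $u$. This inequality is automatic where $\Phi\ge1$, so assume $b<1$.

Let $u_k$ be the largest $u\in[0,1]$ with $\Phi(u)\le1$. By continuity, there are $0=u_0\le u_1\le\dots\le u_k$ and $\kappa\in[1,b^{-1/k}]$ with $\Phi(u_i)=b\kappa^i$. Let $\nu:=\sum_{i=1}^kw_i\delta_{u_i}$, where the weights are defined by $\sum_{j\ge i}w_j=\kappa^{1-i}$. Summation by parts gives
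\[
\int\Phi\diff\nu=b+kb(\kappa-1)\le b+k\big(b^{1-1/k}-b\big).
\]
The concave function $z\mapsto k(z^{1-1/k}-z)$ has value $\Delta$ and derivative $-1/k$ at $z=\Delta$. It is therefore at most $\Delta$ at $z=b$, and so $V(\nu)\le\int\phi\diff\nu\le b$.

Pick $X\in\cX$ with $R_\nu(X)\le b+\varepsilon\Delta$. For $u\in[u_{i-1},u_i]$ we have $\kappa^{1-i}\AV_u(X)\le R_\nu(X)$. As $\kappa^{i-1}\le1/b\le1/\Delta$,
\[
\AV_u(X)\le b\kappa^{i-1}+\varepsilon\le\Phi(u)+\varepsilon.
\]
Thus $\bar\rho(\cX)\le\rho_k(\cX)+\Delta+2\varepsilon$.

\medskip
\noindent\emph{Lower bound.} Take $Y$ as in \eqref{eq:Y}, with $\ell=n$ a multiple of $(k+1)^k$, so that $1-\Delta\in G$. Let
\[
\chi_t:=(t+\Delta)1_{[t,1]},\qquad\cX:=\{\chi_t(Y):t\in G,\ t\le1-\Delta\},\qquad\rho:=\Ent_\theta.
\]
By \eqref{eq:Y}, $\E[e^{\theta\chi_t(Y)}]\ge e^{\theta\Delta}$, so $\bar\rho(\cX)\ge\Delta$.

We claim that for any $s_1\le\dots\le s_k$ in $G$, some convex combination $\chi$ of these $\chi_t$ satisfies $\chi(s_j)\le s_j+1/n$ for all $j$. If $s_k<1-\Delta$, take $\chi=\chi_{1-\Delta}$. Otherwise let $L$ be the first index with $s_L\ge1-\Delta$. Put $s_0:=0$, $t_1:=0$, $t_i:=s_{i-1}+1/n$ for $2\le i\le L$, and
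\[
w_i:=\frac{s_i-s_{i-1}}{s_{i-1}+\Delta},\qquad W:=\sum_{i=1}^Lw_i.
\]
All $t_i$ are at most $1-\Delta$. By the inequality of arithmetic and geometric means,
\[
\Big(1+\frac Wk\Big)^k\ge\prod_{i=1}^L(1+w_i)=\frac{s_L+\Delta}\Delta\ge\Big(1+\frac1k\Big)^k,
\]
so $W\ge1$. Let $\chi:=W^{-1}\sum_{i\le L}w_i\chi_{t_i}$. Since $t_i>s_j$ for $i>j$,
\[
\chi(s_j)\le\frac1W\sum_{i\le j\wedge L}w_i\Big(s_{i-1}+\Delta+\frac1n\Big)\le s_j+\frac1n,
\]
which proves the claim.

Given $\nu\in\cM_k$, apply the claim to the points $s(u)$, $u\in\operatorname{supp}\nu$. Since $R_\nu$ is affine on $\cC$, Lemma \ref{lem:market} gives $V(\nu)\le R_\nu(\chi(Y))\le R_\nu(Y)+3/n$. By Lemma \ref{lem:basic}(b), $\rho_k(\cX)\le3/n+\theta^{-1}\log(n+1)$, which tends to $0$ as $n\to\infty$.\qed

\section{Exactness and rates for regular risk measures}\label{sec:exact}

Here we use the standard description of $R_\gamma$ by its distortion function, see \cite[Section 4.6]{FS}. Let $g_\gamma(0):=0$ and $g_\gamma(p):=\int\min\{p/(1-u),1\}\,\gamma(\mathrm du)$ for $p\in(0,1]$. This function is concave, nondecreasing and continuous on $(0,1]$, and
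\begin{equation}\label{eq:choquet}
R_\gamma(X)=\int_0^\infty g_\gamma(\P(X>t))\diff t\qquad\text{for }X\ge0.
\end{equation}
Hence $R_\gamma\le R_\nu$ if and only if $g_\gamma\le g_\nu$. As $R_\gamma(\xi)=\int_0^1g_\gamma(p)\diff p$, we also have
\begin{equation}\label{eq:strict}
R_\gamma\le R_\nu\ \text{ and }\ R_\gamma(\xi)=R_\nu(\xi)\quad\Longrightarrow\quad R_\gamma=R_\nu.
\end{equation}

\subsection{Proof of Theorem \ref{thm:exact}}

\emph{(i)} If \eqref{eq:crit} holds, then $V(\gamma)-\beta(\gamma)\le V(\nu)-\beta(\nu)\le\rho_k(\cX)$, and Lemma \ref{lem:basic}(a) gives exactness.

For the converse, we assume only that $\rho_k=\bar\rho$ on $\conv F$ for all nonempty finite $F\subset\cC$. Fix $\gamma_0\in\cM$. If $\beta(\gamma_0)=\infty$, then $\nu=\delta_1$ satisfies \eqref{eq:crit}. Otherwise, let $\gamma$ maximize $\gamma'\mapsto R_{\gamma'}(\xi)$ over the compact set
\[
\mathcal K:=\{\gamma'\in\cM:R_{\gamma'}\ge R_{\gamma_0},\ \beta(\gamma')\le\beta(\gamma_0)\}.
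\]
By \eqref{eq:mono}, it suffices to find $\nu\in\cM_k$ with $R_\nu=R_\gamma$.

Let $\mathcal H:=\{X\in\cC:R_\gamma(X)=0\}$. This set is convex, and $\rho\ge-\beta(\gamma)$ on it. By exactness, for each nonempty finite $F\subset\mathcal H$ the closed set of $\pi\in\Pi_k$ with
\[
\int\min_{X\in F}R_\nu(X)\,\pi(\mathrm d\nu)-\beta(\bar\pi)\ge-\beta(\gamma)
\]
is nonempty. These sets decrease as $F$ grows, so by compactness some $\pi$ belongs to all of them.

Taking $F=\{0\}$ gives $\beta(\bar\pi)\le\beta(\gamma)$. Taking $F=\{0,\lambda X\}$ and letting $\lambda\to\infty$ gives $\int\min\{0,R_\nu(X)\}\,\pi(\mathrm d\nu)=0$ for each $X\in\mathcal H$. By continuity in $\nu$, every $\nu\in\operatorname{supp}\pi$ satisfies $R_\nu\ge0$ on $\mathcal H$. By translation and law invariance, this means $R_\nu\ge R_\gamma$. Thus $\bar\pi\in\mathcal K$, and the choice of $\gamma$ yields $\int R_\nu(\xi)\,\pi(\mathrm d\nu)\le R_\gamma(\xi)$. So some $\nu\in\operatorname{supp}\pi$ has $R_\nu(\xi)=R_\gamma(\xi)$, and \eqref{eq:strict} gives $R_\nu=R_\gamma$.

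\medskip
\noindent\emph{(ii)} Let $z(\gamma):=\int(1-u)^{-1}\gamma(\mathrm du)\in[1,\infty]$. As $p\downarrow0$, the ratio $g_\gamma(p)/p$ increases to $z(\gamma)$. Hence $R_\gamma\le\AV_u$ if and only if $z(\gamma)\le1/(1-u)$. Put $\alpha(z):=\beta(\delta_{1-1/z})$, a nondecreasing function with $\alpha(1)=0$. By \eqref{eq:mono}, condition \eqref{eq:crit} for $k=1$ is equivalent to
\begin{equation}\label{eq:alpha}
\beta(\gamma)=\alpha(z(\gamma))\qquad\text{for all }\gamma\in\cM.
\end{equation}

Suppose \eqref{eq:alpha} holds. Then $\alpha$ is convex on $[1,\infty)$, because $\beta$ is convex and $z(\cdot)$ is affine. Moreover,
\[
\rho(X)=\sup_{1\le z<\infty}\big(\AV_{1-1/z}(X)-\alpha(z)\big)=\sup_{1\le z<\infty}\ \min_m\big(m+z\,\E[(X-m)^+]-\alpha(z)\big).
\]
The value $z=\infty$ can be omitted by continuity of $\AV_u$ in $u$ and monotonicity of $\alpha$. The minimum is the same over $\R$ as over $|m|\le\|X\|_\infty$. Fan's theorem, with signs reversed and $z$ restricted to $\{\alpha<\infty\}$, now gives \eqref{eq:h} with $h(a):=\sup_{1\le z<\infty}(za-\alpha(z))$. If $\rho$ is positively homogeneous, then $\alpha$ takes only the values $0$ and $\infty$, and the display shows that $\rho$ is an AVaR.

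Conversely, \eqref{eq:h} implies
\[
\beta(\gamma)=\sup_{X,m}\big(R_\gamma(X-m)-h(\E[(X-m)^+])\big)=\sup_{X\ge0}\big(R_\gamma(X)-h(\E[X])\big).
\]
For $a>0$, the supremum of $R_\gamma(X)$ over $X\ge0$ with $\E[X]=a$ equals $az(\gamma)$. Indeed, \eqref{eq:choquet} gives the upper bound, and $X=ap^{-1}1_{\{\xi>1-p\}}$ approaches it as $p\downarrow0$. So $\beta(\gamma)$ depends only on $z(\gamma)$, which is \eqref{eq:alpha}.

It remains to show that exactness for two assets implies exactness on $\conv F$ for every finite $F\subset\cC$. The function $u\mapsto\min_{X\in F}\int_u^1F_X^{-1}(v)\diff v$ is concave, Lipschitz and zero at $1$. Hence there is a unique $Z_F\in\cC$ with $\AV_u(Z_F)=\min_{X\in F}\AV_u(X)$ for all $u$, and $\rho_1(\conv F)=\rho(Z_F)$.

We argue by induction on $|F|$. Write $F=\{X_1\}\cup F'$ with $X_1\notin F'$. Exactness for the pair $X_1,Z_{F'}$ gives $\lambda\in[0,1]$ with $\rho(Z_F)=\rho(\lambda X_1+(1-\lambda)Z_{F'})$. The last loss equals $Z_{F''}$, where $F'':=\lambda X_1+(1-\lambda)F'$ has fewer elements than $F$. Therefore $\rho_1(\conv F)=\bar\rho(\conv F'')\ge\bar\rho(\conv F)$.

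\medskip
\noindent\emph{(iii)} If $\rho=R_\nu$ with $\nu\in\cM_k$, take $\pi=\delta_\nu$ in \eqref{eq:rhok}. Conversely, suppose exactness on all problems. For each nonempty finite $F\subset\{\rho=0\}$, Lemma \ref{lem:basic}(a) gives $\gamma$ with $R_\gamma(X)\ge\beta(\gamma)$ for all $X\in F$. These conditions are closed in $\gamma$, so one $\gamma$ satisfies them for all $X$ with $\rho(X)=0$. By translation invariance $\rho=R_\gamma-\beta(\gamma)$, and evaluating at $0$ gives $\beta(\gamma)=0$. By (i), some $\nu\in\cM_k$ satisfies $\rho=R_\gamma\le R_\nu\le\rho+\beta(\nu)=\rho$.\qed

\subsection{Proof of Proposition \ref{prop:fast}}

\emph{(i)} We use Helly's theorem, as is classical in semi-infinite programming. Rescale the losses to $[0,1]$ and take $\phi$ from Lemma \ref{lem:dual} with $k=d$. For any levels $u_1,\dots,u_d$, Fan's theorem on the simplex of measures $\nu$ carried by them gives
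\[
\inf_{r\in A}\max_{i\le d}\big(\AV_{u_i}(f(r,S))-\phi(u_i)\big)=\max_\nu\Big(V(\nu)-\int\phi\diff\nu\Big)\le0.
\]
So any $d$ of the convex sets $A_u:=\{r\in A:\AV_u(f(r,S))\le\phi(u)+\varepsilon\}\subset\R^{d-1}$ intersect. By Helly's theorem, any finitely many of them do.

Choose $0=v_0<\dots<v_N=1$ with $\phi(v_j)-\phi(v_{j-1})\le\varepsilon$, and take $r\in\bigcap_jA_{v_j}$. By monotonicity, $\AV_u(f(r,S))\le\phi(u)+2\varepsilon$ for all $u$. Hence $\bar\rho(\cX)\le\rho_d(\cX)+3\varepsilon$.

\medskip
\noindent\emph{(ii)} Choose $\gamma$ with $\bar\rho(\cX)=V(\gamma)-\beta(\gamma)$, so that $\beta(\gamma)\le1$, and write $g=g_\gamma$. For $n\ge p^{-1/q}$ we have $p^{-1/q}1_{\{X^*\ge p^{-1/q}\}}\le X^*\wedge n$. Applying $R_\gamma\le\rho+1$ gives $g(p)\le Kp^{1/q}$.

Let $\hat g$ be the linear interpolant of $g$ on a partition of $[0,1]$ into at most $k$ intervals. It is a convex combination of the functions $\min\{p/s,1\}$, where $s$ runs over the nonzero nodes. Thus $\hat g=g_\nu$ for some $\nu\in\cM_k$. As $\hat g\le g$, \eqref{eq:mono} and \eqref{eq:choquet} give
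\[
\rho_k(\cX)\ge V(\nu)-\beta(\nu)\ge\bar\rho(\cX)-\|g-\hat g\|_\infty.
\]

We choose the nodes by the usual dyadic construction. Let $\varepsilon:=289Kq^2/k^2$, which we may assume is less than $1$, and $a_j:=K2^{-j/q}$. For each $j\ge0$ with $a_j\ge\varepsilon$, let $I_j:=[2^{-j-1},2^{-j}]$ and $n_j:=\lceil\sqrt{a_j/\varepsilon}\rceil$. On $I_j$ the derivative $g'$ is monotone with values in $[0,a_j/|I_j|]$. We can therefore cut $I_j$ into at most $2n_j$ intervals of length at most $|I_j|/n_j$, in whose interiors $g'$ varies by at most $a_j/(n_j|I_j|)$. On each of them, $g-\hat g\le a_j/n_j^2\le\varepsilon$. On the remaining interval next to $0$ we have $g<\varepsilon$. The number of intervals is at most
\[
1+4\sqrt{K/\varepsilon}\sum_{j\ge0}2^{-j/(2q)}\le17q\sqrt{K/\varepsilon}=k.
\]

\medskip
\noindent\emph{(iii)} Let $\rho(X):=\int_0^12vF_X^{-1}(v)\diff v$. This is $R_\gamma$ for $\gamma(\mathrm du)=2(1-u)\diff u$. It is $q$-regular for all $q>1$, since $\rho(X)\le2\E[X]$ for $X\ge0$.

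Let $d>k$, split $(0,1]$ into the cells $((i-1)/d,i/d]$, and let $Y$ be the midpoint of the cell containing $\xi$. Let $e_i$ equal $-1/(2d)$ on the left half of the $i$-th cell, $1/(2d)$ on its right half, and $0$ elsewhere. The losses $X_I:=Y+\sum_{i\in I}e_i(\xi)$ belong to $\cC$ and take values in $[0,1]$. Put $\cX:=\conv\{X_I:|I|=d-k\}$.

We have $\AV_u(X_I)=\AV_u(Y)$ unless $u$ lies in a cell indexed by $I$. Any $k$ levels miss at least $d-k$ cells, so $\rho_k(\cX)\le\rho(Y)$ by Lemma \ref{lem:basic}(b). On the other hand, $\rho$ equals $\rho(Y)+(d-k)/(4d^3)$ throughout $\cX$. For $d=k+1$, this is a problem with $d$ assets and $\rho_{d-1}<\bar\rho$. For $d=2k$, the gap is at least $1/(32k^2)$.\qed

\section{Appendix}

Solving $U'(t)=U(t)-U(t-1)$ with $U(0)=1$ on successive unit intervals gives
\[
U(k)=\sum_{j=0}^{k-1}\frac{(-1)^j(k-j)^j}{j!}\,e^{k-j}.
\]
The expansion $U(k)=2k+\frac23+o(1)$ is a standard consequence of the renewal theorem \cite[Chapter XI]{Fel}. The first values of the sharp constants are as follows.
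\begin{center}
\begin{tabular}{l|ccccc}
$k$ & $1$ & $2$ & $3$ & $4$ & $k\to\infty$\\ \hline
$c_k$ (convex problems) & $0.3679$ & $0.2141$ & $0.1500$ & $0.1154$ & $\sim1/(2k)$\\
$\Delta_k$ (all problems) & $0.5000$ & $0.4444$ & $0.4219$ & $0.4096$ & $\to1/e$
\end{tabular}
\end{center}

\end{document}
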